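\documentclass{article}
\usepackage{times,amsthm,amsmath,amssymb,booktabs}
\usepackage[left=1.25in,top=1in,bottom=1in,right=1.25in]{geometry}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\alg}{\mathcal{A}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Rbar}{\underline{\mathcal{R}}_L}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ty}{\tilde{y}}
\newcommand{\ee}{\mathrm{e}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Transferring Minimax Risks between Clean and Corrupted Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner whose labels have passed through a Markov kernel $T$ would like to know how many clean labels they are worth. Van Rooyen and Williamson showed that a lower bound obtained by Le Cam's method survives corruption, with the sample size multiplied by the coefficient of ergodicity $\alpha(T)$. In this paper we compare the minimax risks themselves. For every $r\ge1$ and every problem in which each prediction has $N$ possible values, the risk with corrupted labels is at least $N^{-1/r}$ times the risk when a fraction $\alpha_{N,r}(T)$ of the labels are clean and the rest are missing. There is no additive error and no assumption on the model, the instance space or the sample size. The coefficient $\alpha_{N,r}$ is an explicit function of the matrix $T$, and its extreme cases are the coefficient of ergodicity, the KL contraction coefficient and Doeblin's coefficient. The trade off is exactly optimal for symmetric label noise. For every $T$ it is optimal up to absolute constants once $N$ is large enough. The same technique turns clean algorithms into algorithms for corrupted data, with fast rates preserved.
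\end{abstract}

\section{Introduction}

In supervised learning a predictor is fitted to instance, label pairs. The labels one can afford are often noisy, partial or missing, and each of these defects can be modelled by a Markov kernel $T$ acting on the label. To choose between such data sets one needs to express their worth in clean labels.

Van Rooyen and Williamson \cite{vRW15,vRW18} do so with Dobrushin's coefficient of ergodicity $\alpha(T)$. Their main lower bound \cite[theorem 5]{vRW15} says that if Le Cam's method bounds the clean minimax risk below by $f(n)$, then the corrupted minimax risk is at least $f(\alpha(T)n)$. For arguments based on the KL or $\chi^2$ divergence one can use the smaller contraction coefficient $\eta(T)$, as is done in local privacy \cite{AZ}. The most general result of this kind that we know of is due to Polyanskiy and Wu \cite{PW}: corrupted data carries no more mutual information than clean data of which a random fraction $\eta(T)$ is kept.

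These results transfer a \emph{proof} of a lower bound. They leave open whether the \emph{risk} transfers, and in general it does not. For partial labels there is a problem with three actions in which $n$ corrupted labels are exponentially better than $\alpha(T)n$ clean ones (section \ref{sec:examples}). The classical comparison that does hold for all risks uses Doeblin's coefficient \cite{MS}, which is at least $\alpha(T)$.

Here we find the coefficients that lie between these extremes. The contributions are:
\begin{itemize}
\item A lower bound on the corrupted minimax risk by $N^{-1/r}$ times the minimax risk with a fraction $\alpha_{N,r}(T)$ of clean labels, for single corruptions and for combinations (theorems \ref{thm:main} and \ref{thm:comb}). Theorems 5 and 6 of \cite{vRW15} follow from the case $N=2$, $r\to\infty$.
\item A strong data processing theorem for algorithms, in which $\alpha_{N,r}(T)$ is the exact constant for all $T$, $N$ and $r$ (theorem \ref{thm:sdp}).
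\item Problems showing that the trade off between $N^{-1/r}$ and $\alpha_{N,r}$ is necessary (theorems \ref{thm:sym} and \ref{thm:all}).
\item An upper bound that applies the method of unbiased estimators to an arbitrary clean algorithm (theorem \ref{thm:upper}). For binary labels with probabilities bounded away from zero, the two bounds agree up to constants for every corruption, model and bounded loss (theorem \ref{thm:binary}).
\end{itemize}
In classification $N$ is the number of classes, however large the set of classifiers. The longer proofs are collected in the appendix.

\section{A Framework for Comparing Corruptions}

\subsection{Kernels, Loss and Risk}

We follow the notation of \cite{vRW15}. Label sets are finite, while the instance space $X$ is any measurable space. Write $\PP(Y)$ for the distributions on $Y$ and $\ip{q}{g}$ for the mean of $g$ under $q$. A kernel $T:Y\rightsquigarrow\tilde Y$ has columns $T_y\in\PP(\tilde Y)$ and adjoint $T^*$.

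An experiment $e$ assigns a distribution $P_\theta$ on $X\times Y$ to each $\theta\in\Theta$. From $n$ iid draws we form four replicated experiments. All $n$ instances are observed in each of them.
\begin{center}
\begin{tabular}{l||l}
$e_n$ & All labels are clean.\\ \hline
$\tilde e_n$ & Each label is passed through $T$.\\ \hline
$e_n^\gamma$ & Each label is passed through the erasure kernel $E_\gamma$.\\ \hline
$e_{m,n}$ & The first $m$ labels are clean and the rest are missing.
\end{tabular}
\end{center}
Here $E_\gamma$ keeps a label with probability $\gamma$ and otherwise outputs $*$. If the distribution of instances does not depend on $\theta$, then $e_{m,n}$ is equivalent to $e_m$. Taking $X$ to be a point gives the abstract setting of \cite{vRW15}, with $Y$ as the observation space.

For a loss $L$ the regret is $\Delta L(\theta,a)=L(\theta,a)-\inf_{a'}L(\theta,a')$. The risk of a randomized algorithm is its expected regret, and $\Rbar(\cdot)$ denotes the minimax risk of an experiment.

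\subsection{The Width of a Learning Problem}

\begin{definition}
A problem has \emph{width} $N\ge2$ if its actions are the measurable functions $h$ from a space $\Omega$ to a set $A$ with $|A|\le N$, and
$$
\Delta L(\theta,h)=\int\delta_\theta(\omega,h(\omega))\,\mu_\theta(d\omega)
$$
for some finite measures $\mu_\theta$ and measurable functions $\delta_\theta\ge0$.
\end{definition}
Any problem with $N$ actions has width $N$, by taking $\Omega$ to be a point. Classification into $N$ classes, with any cost matrix and regret measured against the Bayes classifier, has width $N$ with $\Omega=X$. The risk of an algorithm depends only on the probabilities of $h(\omega)=a$ given the sample. Conversely, any measurable specification of these probabilities is realized by an algorithm that draws one uniform random variable.

\subsection{Replacing One Corruption by Another}

Throughout, $r\in[1,\infty)$ and $p=1+\frac1r$. We repeatedly use the following form of H\"older's inequality. For $t>0$ and $c_i\ge0$, with the conventions $0^{-t}=\infty$ and $\infty^{-t}=0$,
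\begin{equation}\label{eq:holder}
\min_{u\in\PP(I)}\sum_{i\in I}c_iu_i^{1+t}=\Big(\sum_{i\in I}c_i^{-1/t}\Big)^{-t}.
\end{equation}

\begin{definition}
Let $S:Y\rightsquigarrow Z$, $T:Y\rightsquigarrow\tilde Y$ and $\CC\subseteq\PP(Y)$. We write $S\succeq_{N,r}T$ \emph{on} $\CC$ if for every $A$ with $|A|\le N$ and every $f:\tilde Y\to\PP(A)$ there is an $f':Z\to\PP(A)$ with
\begin{equation}\label{eq:dom}
\ip{Sq}{(f'_a)^p}\le\ip{Tq}{f_a^p}\qquad\text{for all }a\in A,\ q\in\CC.
\end{equation}
When $\CC$ is not mentioned it is $\PP(Y)$, and it is then enough to check point masses $q$.
\end{definition}
With $p=1$ this would be the classical comparison of experiments by $N$-decision problems \cite{Torgersen}. Taking $p>1$ costs a factor in the risk. The point of the definition is that this factor is paid once, and not once per label.

\begin{lemma}[Replacement]\label{lem:replace}
Suppose $S_t\succeq_{N,r}T_t$ on $\CC$ for $t=1,\dots,n$, and that all conditional distributions $P_\theta(\cdot|x)$ lie in $\CC$. In a problem of width $N$, let $\alg$ be an algorithm whose $t$-th label is corrupted by $T_t$. Then there is an algorithm $\alg'$, whose $t$-th label is corrupted by $S_t$, with risk at most $N^{1/r}$ times that of $\alg$ at every $\theta$.
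\end{lemma}

\begin{proof}
The pairs $(f,f')$ satisfying (\ref{eq:dom}) form a compact set. The lexicographically least admissible $f'$ is therefore a Borel function of $f$, and we always make this choice.

Fix $\omega$ and condition on the instances. The clean labels are then independent, with distributions in $\CC$. Let $f^0$ be the distribution of the prediction of $\alg$ at $\omega$, as a function of the observed labels. To obtain $f^t$ from $f^{t-1}$, freeze every label but the $t$-th and apply $S_t\succeq_{N,r}T_t$. This construction does not involve $\theta$. By independence $\EE(f^t_a)^p\le\EE(f^{t-1}_a)^p$ for every $a$.

Let $\alg'$ predict $a$ with probability $(f^n_a)^p/\sum_b(f^n_b)^p$. By (\ref{eq:holder}) the denominator is at least $N^{-1/r}$. Hence
$$
\Pr(\alg'\text{ predicts }a)\le N^{1/r}\,\EE(f^0_a)^p\le N^{1/r}\Pr(\alg\text{ predicts }a).
$$
Multiply by $\delta_\theta(\omega,a)$, sum over $a$, and integrate over the instances and $\omega$.
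\end{proof}
Changing one coordinate at a time is also how the less noisy order is extended to products \cite{PW}. Samorodnitsky \cite{Sam} compares noise with erasure through norms of a different kind, those of a noisy function on the cube and of its conditional expectations.

\section{Upper Bounds from Clean Algorithms}

Suppose $T$ is reconstructible, meaning $RT=I$ for some linear map $R$. The method of unbiased estimators \cite{Nat,vRW15} applies $R^*$ to the loss. We apply it to the output probabilities of an algorithm. The result may have negative entries, which we remove by taking the positive part, as Lou, Bresler and Pananjady \cite{LBP} do for signed kernels.

\begin{theorem}[Corruption Corrected Algorithms]\label{thm:upper}
Let $RT=I$, let $U:Y\rightsquigarrow Y$, and suppose $\beta\in(0,1]$ satisfies
\begin{equation}\label{eq:beta}
\beta\ip{Tq}{(R^*U^*g)^2}\le\ip{Uq}{g^2}\qquad\text{for all }g\in\RR^Y,\ q\in\CC.
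\end{equation}
Then $T\succeq_{N,1}E_\beta U$ on $\CC$ for every $N$. In particular, if $U=I$ and all $P_\theta(\cdot|x)$ lie in $\CC$, then for all problems of width $N$
$$
\Rbar(\tilde e_n)\le N\,\Rbar(e_n^\beta)\le N\,\EE_{M\sim\mathrm{Bin}(n,\beta)}\Rbar(e_M).
$$
\end{theorem}

\begin{proof}
Given $f:Y\cup\{*\}\to\PP(A)$, put $g_a(y)=f_a(y)-f_a(*)$ and $c_a=f_a(*)+\beta R^*U^*g_a$. Since $\sum_ag_a=0$ we have $\sum_ac_a=1$. Moreover, by (\ref{eq:beta}),
$$
\ip{Tq}{c_a^2}\le f_a(*)^2+2\beta f_a(*)\ip{Uq}{g_a}+\beta\ip{Uq}{g_a^2}=\ip{E_\beta Uq}{f_a^2}.
$$
Take $f'_a=(c_a)_+/\sum_b(c_b)_+$, which is at most $|c_a|$. The first risk bound is lemma \ref{lem:replace}. For the second, discard the unlabelled instances.
\end{proof}
If every label has conditional probability at least $\tau$, then $U=I$ and $\beta=\tau/\lVert R^*\rVert_\infty^2$ satisfy (\ref{eq:beta}). Any polynomial rate for the clean problem is then inherited by the corrupted one, with no Bernstein condition to check. Section \ref{sec:uses} uses $U$ to remove the assumption on $\tau$ for $01$ loss.

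\section{Lower Bounds from Clean Risks}

For a lower bound we must replace $T$ by an erasure kernel. How small can its $\gamma$ be?

\subsection{A Two Parameter Measure of Corruption}

\begin{definition}
For $T:Y\rightsquigarrow\tilde Y$ and $w\in\PP(Y)$ define
$$
\Psi_r(w)=\sum_{\ty}\Big(\sum_{y:\,w(y)>0}w(y)\,T_y(\ty)^{-r}\Big)^{-1/r},
\qquad
\alpha_{N,r}(T)=1-\inf_{|\mathrm{supp}\,w|\le N}\Psi_r(w).
$$
\end{definition}
Up to normalization $\log\Psi_r$ is Sibson's mutual information at the negative order $-r$, a range of orders studied in \cite{EVG}. By the power mean inequality $\alpha_{N,r}$ lies in $[0,1]$ and is nondecreasing in $r$, with
$$
\lim_{r\to\infty}\alpha_{N,r}(T)=1-\min_{1\le|W|\le N}\sum_{\ty}\min_{y\in W}T_y(\ty).
$$
For $N=2$ this limit is $\alpha(T)$, and for $N\ge|Y|$ it is Doeblin's coefficient. At the other end, subtracting the harmonic mean from the arithmetic mean gives
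\begin{equation}\label{eq:eta}
\alpha_{2,1}(T)=\max_{y,y'}\sup_{0<t<1}t(1-t)\sum_{\ty}\frac{(T_y(\ty)-T_{y'}(\ty))^2}{tT_y(\ty)+(1-t)T_{y'}(\ty)},
\end{equation}
which equals the KL contraction coefficient $\eta(T)$ \cite{OP}.

\subsection{A Strong Data Processing Theorem for Algorithms}

Doeblin's argument writes $T_y=(1-\gamma)Q+\gamma G_y$, where the distribution $Q$ does not depend on $y$ and each $G_y$ is a distribution. We allow $G_y$ to be a signed measure. The next lemma shows that a bound on the R\'enyi divergence of $Q$ from $T_y$ still controls $p$-th moments.

\begin{lemma}\label{lem:moment}
Let $\gamma\in(0,1)$ and let $Q\ll P$ be distributions on a finite set with $\sum Q^{1+r}P^{-r}\le(1-\gamma)^{-r}$. Then for all $f\ge0$
$$
(1-\gamma)\ip{Q}{f}^p+\gamma\left(\frac{\ip{P}{f}-(1-\gamma)\ip{Q}{f}}{\gamma}\right)_+^p\le\ip{P}{f^p}.
$$
\end{lemma}
A suitable $Q$ comes from the usual minimax duality between capacity and radius.

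\begin{lemma}\label{lem:centre}
If $\alpha_{N,r}(T)\le\gamma<1$ and $W\subseteq Y$ has $1\le|W|\le N$, there is a distribution $Q$ such that $Q\ll T_y$ and $\sum Q^{1+r}T_y^{-r}\le(1-\gamma)^{-r}$ for all $y\in W$.
\end{lemma}
When $|Y|>N$ there may be no single $Q$ that serves all labels. Helly's theorem shows that none is needed.

\begin{theorem}[Strong Data Processing]\label{thm:sdp}
For all kernels $T$, $N\ge2$, $r\ge1$ and $\gamma\in[0,1]$,
$$
E_\gamma\succeq_{N,r}T\quad\text{if and only if}\quad\gamma\ge\alpha_{N,r}(T).
$$
\end{theorem}

\begin{proof}
Let $\gamma\ge\alpha_{N,r}(T)$ and $f:\tilde Y\to\PP(A)$ with $|A|\le N$. If $\gamma=1$, take $f'_a(y)=\ip{T_y}{f_a}$ and use Jensen's inequality. The case $\gamma=0$ follows from $\gamma\downarrow0$ by compactness. So assume $0<\gamma<1$.

Let $C_y$ be the set of $b\in\PP(A)$ for which there exists $c\in\PP(A)$ with
$$
(1-\gamma)b_a^p+\gamma c_a^p\le\ip{T_y}{f_a^p}\qquad\text{for all }a.
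$$
It is the projection of a convex set, so it is convex. Given a set $W$ of at most $N$ labels, take $Q$ from lemma \ref{lem:centre} and put $b_a=\ip{Q}{f_a}$. For $y\in W$ the numbers $(\ip{T_y}{f_a}-(1-\gamma)b_a)/\gamma$ sum to one. Their positive parts therefore sum to at least one, and can only decrease when normalized to a distribution $c$. By lemma \ref{lem:moment}, $b\in C_y$.

Thus any $N$ of the sets $C_y$ have a common point. They lie in an affine space of dimension at most $N-1$, so by Helly's theorem they all have a common point. Let $f'(*)$ be this point and $f'(y)$ the associated $c$.

Conversely let $\gamma<\alpha_{N,r}(T)$. Choose $w$ with $\Psi_r(w)<1-\gamma$ and with support $A$ of size at most $N$. Let $f(\ty)$ minimize $\sum_aw(a)^{-1/r}T_a(\ty)f_a^p$ over $\PP(A)$. Two applications of (\ref{eq:holder}) give, for every $f'$,
$$
\sum_aw(a)^{-1/r}\ip{T_a}{f_a^p}=\Psi_r(w)<1-\gamma\le(1-\gamma)\sum_aw(a)^{-1/r}f'_a(*)^p.
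$$
Hence (\ref{eq:dom}) fails for some $a$, with $q$ the point mass at $a$.
\end{proof}

\subsection{Transferring the Minimax Risk}

\begin{theorem}\label{thm:main}
For all corruptions $T$, experiments $e$, problems of width $N$, $r\ge1$ and $n$, with $\gamma=\alpha_{N,r}(T)$,
$$
\Rbar(\tilde e_n)\ \ge\ N^{-1/r}\,\Rbar(e_n^\gamma)\ \ge\ \tfrac12N^{-1/r}\,\Rbar(e_{\lceil\gamma n\rceil,n}).
$$
\end{theorem}

\begin{proof}
The first inequality is theorem \ref{thm:sdp} combined with lemma \ref{lem:replace}.

For the second put $m=\lceil\gamma n\rceil$. If a sum of independent Bernoulli variables has an integer mean, then that mean is a median \cite{JS}. By monotonicity, at most $m$ labels are kept with probability at least $\frac12$. Given an algorithm for $e_n^\gamma$ and data from $e_{m,n}$, draw the set of kept positions conditionally on its size being at most $m$. Fill these positions with labelled pairs and the others with the remaining instances, and run the algorithm. As regret is nonnegative, the conditioning at most doubles the risk.
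\end{proof}
In words, taking $r=\log_2N$, \emph{any} lower bound $f(m)$ for $m$ clean labels and the unlabelled instances yields the lower bound $\frac14f(\lceil\alpha_{N,\log_2N}(T)\,n\rceil)$ for $n$ corrupted labels. The case $N=2$, $r=1$ can also be deduced from \cite{PW}, using the $\chi^2$ description of the less noisy order in \cite{MP}. The limit $N,r\to\infty$ is Doeblin's comparison.

\subsection{Combinations of Corrupted Data}

\begin{theorem}\label{thm:comb}
Suppose that $n_i$ of the labels are corrupted by $T_i$, with $n=\sum_in_i$. For all problems of width $N$ and $r\ge1$, the minimax risk is at least $N^{-1/r}$ times that obtained by replacing each $T_i$ with $E_{\alpha_{N,r}(T_i)}$. Consequently it is at least
$$
\tfrac12N^{-1/r}\,\Rbar(e_{m,n}),\qquad m=\Big\lceil\sum_in_i\,\alpha_{N,r}(T_i)\Big\rceil.
$$
\end{theorem}
The proof is that of theorem \ref{thm:main}, since neither lemma \ref{lem:replace} nor \cite{JS} requires the kernels to be equal.

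To recover the lower bounds of \cite{vRW15}, let $X$ be a point and consider testing $\theta_1$ against $\theta_2$. We have $\alpha_{2,r}\le\alpha$ for every $r$, and lemma \ref{lem:replace} holds at each $\theta$. Letting $r\to\infty$, the least average error is at least its value under the kernels $E_{\alpha(T_i)}$. By subadditivity of the variational divergence $V$, this is at least
$$
\frac12\Big(1-\sum_in_i\,\alpha(T_i)\,V(P_{\theta_1},P_{\theta_2})\Big).
$$
Theorems 5 and 6 of \cite{vRW15} are this estimate inserted into Le Cam's reduction.

\section{How Tight are the Lower Bounds?}

Could the factor $N^{-1/r}$ be an artefact of the proof? In $K$ class symmetric noise a label is kept with probability $1-\sigma$, and is otherwise replaced by one of the others uniformly at random. For this corruption the first inequality of theorem \ref{thm:main} has exactly the right coefficient, for every $r$.

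\begin{theorem}\label{thm:sym}
Let $T$ be $K$ class symmetric noise with $0<\sigma<1$, let $r\ge1$ and let $0\le\gamma<\alpha_{K,r}(T)$. There is a sequence of problems, the $n$-th having $N_n$ actions, along which
$$
\frac{\Rbar(\tilde e_n)}{N_n^{-1/r}\,\Rbar(e_n^\gamma)}\longrightarrow0.
$$
\end{theorem}
For an arbitrary corruption we have a converse at each sufficiently large $N$, at the price of absolute constants. We have not tried to optimize them.

\begin{theorem}\label{thm:all}
Let $T$ be any corruption, $r\ge1$ and $k\ge2$, with $\alpha_{k,r}(T)>0$. For all $N$ with $\log N\ge75(r+\log2k)$ and all sufficiently large $n$, there is a problem with $N$ actions and a known distribution of instances such that
$$
\Rbar(\tilde e_n)\le N^{-1/(45r)}\,\Rbar(e_m),\qquad m=\lceil\alpha_{k,r}(T)\,n/100\rceil,
$$
and $\Rbar(e_m)>0$.
\end{theorem}
With $k=|Y|$ the coefficient here equals $\alpha_{N,r}(T)$. For binary symmetric noise with $\rho=|1-2\sigma|$ it is of order $\min(\rho,r\rho^2)$, as shown in section \ref{sec:examples}. At a constant factor in the risk, the effective sample size over problems with $N$ actions is therefore of order $n\min(\rho,\rho^2\log N)$. The contraction coefficient $\rho^2$ and the coefficient of ergodicity $\rho$ are the two ends of this range.

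\section{Consequences for Supervised Learning}\label{sec:uses}

In this section $L(\theta,h)=\EE_{(x,y)\sim P_\theta}\ell(y,h(x))$ and all measurable predictors are allowed. Any smoothness or margin assumption is expressed through $\Theta$. The lower bounds also apply to learning within a class $\mathcal F$, by restricting $\Theta$ to distributions whose Bayes predictor lies in $\mathcal F$.

With two labels every bounded loss reduces to width two. This lets us close the gap between the upper and lower bounds of \cite{vRW15} for such problems.

\begin{theorem}\label{thm:binary}
Let $|Y|=2$, let $\ell$ be bounded and let $\eta=\eta(T)>0$. For all experiments and all $n$,
$$
\Rbar(\tilde e_n)\ge\tfrac12\,\Rbar(e_n^{\eta}).
$$
If in addition $P_\theta(y|x)\ge\tau>0$ for all $\theta,x,y$, then
$$
\Rbar(\tilde e_n)\le2\,\Rbar(e_n^{\tau\eta}).
$$
For symmetric noise $\tau\eta$ can be replaced by $4\tau(1-\tau)\eta$.
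\end{theorem}

For $01$ loss with $K$ classes, theorem \ref{thm:main} applies with $N=K$. An upper bound holds without any assumption on the label probabilities. Let $U$ replace the label by a uniform one with probability $\frac12$. Under $UP_\theta$ the Bayes classifier is unchanged and every regret is halved. Condition (\ref{eq:beta}) holds on all of $\PP(Y)$ with $\beta=1/(2K\lVert R^*\rVert_\infty^2)$. By theorem \ref{thm:upper} and lemma \ref{lem:replace}, the corrupted minimax risk is at most $2K$ times the minimax risk for the model $\{UP_\theta\}$ with a fraction $\beta$ of clean labels.

\section{Conclusion}

The worth of a corrupted label depends on how many values a prediction can take. We have measured this dependence by $\alpha_{N,r}(T)$, and so obtained a comparison of minimax risks that does not refer to any method of proof. Several questions remain. For asymmetric corruptions the coefficient is exact in theorem \ref{thm:sdp}, but our converse for risks loses constants. For a misspecified finite class $\mathcal F$ the theorems apply directly only with $N=|\mathcal F|$, and particular models may allow better. Finally, the algorithms built in lemma \ref{lem:replace} are not computationally efficient.

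\section{Appendix}

\subsection{Examples}\label{sec:examples}

The function $\Psi_r$ is convex on distributions with a given support, and continuous if $T$ has no zero entries. For $K$ class symmetric noise with $0<\sigma<1$ and $N\ge K$, it is therefore minimized by the uniform distribution.

\subsubsection{Noisy Labels}

For two classes and $\rho=|1-2\sigma|$ this gives
$$
\alpha_{N,r}(T)=1-\sqrt{1-\rho^2}\,\big(\cosh(r\,\mathrm{artanh}\,\rho)\big)^{-1/r}.
$$
Since $\log\cosh t$ is of order $\min(t,t^2)$ for $t\ge0$, this is of order $\min(\rho,r\rho^2)$. The table compares the coefficients for the examples of \cite{vRW15}.
\begin{center}
\begin{tabular}{l||l|l}
Corruption & $\alpha(T)$ & $\alpha_{|Y|,1}(T)$\\ \bottomrule[2pt]
Two class symmetric noise & $|1-2\sigma|$ & $(1-2\sigma)^2$\\ \hline
Three class symmetric noise & $|2-3\sigma|/2$ & $(2-3\sigma)^2/(4-3\sigma)$\\ \hline
Labels kept with probability $\sigma$ & $\sigma$ & $\sigma$\\ \hline
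Three class partial labels & $1-\sigma$ & $1-\sigma^2$
\end{tabular}
\end{center}

\subsubsection{Partial Labels}

Here $|Y|=3$ and the learner sees a set containing the true label. Each other label is included independently with probability $\sigma\in(0,1)$. For every $r$ we have $\alpha_{2,r}=1-\sigma$, so that $\eta=\alpha=1-\sigma$, while $\alpha_{3,r}=1-\sigma^2$.

The larger value is needed. Let $\Theta=A=Y$, with loss one if $a=\theta$ and zero otherwise. There are two instances. One has probability $\epsilon$ and label $\theta$, and the other has a fixed label. The learner names a label missing from some partial label of the first instance, and guesses uniformly if there is none. This has risk $\frac13(1-\epsilon(1-\sigma^2))^n$. On the other hand $\Rbar(e_m)\ge\frac13(1-\epsilon)^m$, since the first instance may not appear. For any $\gamma<1-\sigma^2$ and small enough $\epsilon$, the ratio $\Rbar(\tilde e_n)/\Rbar(e_{\lceil\gamma n\rceil})$ tends to zero exponentially.

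\subsection{Proof of Lemma \ref{lem:moment}}

\begin{proof}
Let $s=1+r\ge2$, the exponent conjugate to $p$. Put $g=(1-\gamma)Q/P$ and take expectations under $P$. The hypothesis says that $\EE g^s\le\EE g=1-\gamma$. We first show that
\begin{equation}\label{eq:dual}
\EE\big(v+(u-v)g\big)_+^s\le(1-\gamma)u^s+\gamma v^s\qquad\text{for all }u,v\ge0.
\end{equation}
For $t\ge0$ define $F(t)=(v+(u-v)t)_+^s$ and
$$
H(t)=F(t)-(1-t)v^s-tu^s-\kappa(t^s-t),\qquad\kappa=\frac{F'(1)-F(1)+F(0)}{s-1}.
$$
Convexity of $F$ gives $\kappa\ge0$, and by construction $H(0)=H(1)=H'(1)=0$. The derivative $H'$ is locally Lipschitz. For almost every $t>0$,
$$
H''(t)=s(s-1)t^{s-2}B(t),\qquad B(t)=(u-v)^2\Big(\frac vt+u-v\Big)_+^{s-2}-\kappa,
$$
where $z_+^0$ is the indicator of $z>0$. As $s\ge2$ and $v\ge0$, the function $B$ is nonincreasing.

Integration by parts gives $\int_0^1tH''(t)\,dt=0$, so $B$ is not positive throughout $(0,1)$. Hence for some $t_0\in[0,1)$ the function $H$ is convex on $[0,t_0]$ and concave on $[t_0,\infty)$. On the second interval $H\le0$, because $H(1)=H'(1)=0$. On the first $H\le0$, because this holds at both endpoints. Thus $\EE H(g)\le0$. Together with $\kappa\,\EE(g^s-g)\le0$, this proves (\ref{eq:dual}).

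Now let $b=\ip{Q}{f}$ and $c=(\ip{P}{f}-(1-\gamma)b)/\gamma$, and let $J=(1-\gamma)b^p+\gamma c_+^p$ be the quantity to be bounded. Take $u=b^{p-1}$ and $v=c_+^{p-1}$, so that the right side of (\ref{eq:dual}) is $J$. Since $f\ge0$, H\"older's inequality gives
$$
J=(1-\gamma)ub+\gamma vc=\EE\big[f\,(v+(u-v)g)\big]\le(\EE f^p)^{1/p}J^{1/s}.
$$
Therefore $J\le\EE f^p$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:centre}}

\begin{proof}
Let $Z$ be the intersection of the supports of $T_y$, $y\in W$. If $w$ has support exactly $W$, only outputs in $Z$ contribute to $\Psi_r(w)$, and $\Psi_r(w)\ge1-\gamma>0$. So $Z$ is not empty. The function
$$
J(Q,w)=\sum_{\ty\in Z}Q(\ty)^{1+r}\sum_{y\in W}w(y)T_y(\ty)^{-r}
$$
is continuous on $\PP(Z)\times\PP(W)$, convex in $Q$ and linear in $w$. For $w$ with support $W$, (\ref{eq:holder}) gives $\min_QJ(Q,w)=\Psi_r(w)^{-r}\le(1-\gamma)^{-r}$. By continuity the bound on $\min_QJ$ holds for all $w\in\PP(W)$. The minimax theorem provides a $Q$ with $\max_wJ(Q,w)\le(1-\gamma)^{-r}$.
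\end{proof}

\subsection{An Exclusion Problem}\label{sec:exclusion}

Both converses use the following problem, with parameters $N\ge2$, $w\in\PP(Y)$ and $\epsilon\in(0,1]$. Let $\Theta=A=\{1,\dots,N\}$, with loss one if $a=\theta$ and zero otherwise. With probability $1-\epsilon$ the instance is blank and has a fixed label. Otherwise the instance is $x\in Y^N$, with coordinates drawn iid from $w$, and the label is $x_\theta$.

If no label of a nonblank instance is observed, the data carries no information about $\theta$. Averaging over $\theta$ gives
\begin{equation}\label{eq:clean}
N\,\Rbar(e_m)\ge(1-\epsilon)^m,\qquad N\,\Rbar(e_n^\gamma)\ge(1-\gamma)^n.
\end{equation}
Given corrupted data, let $\xi_a=\prod_tT_{x_{t,a}}(\ty_t)$ be the likelihood of $a$, the product being over nonblank instances. Output a minimizer of $\xi_a$, breaking ties uniformly. By symmetry this algorithm has the same risk at every $\theta$. Summing over $\theta$ gives
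\begin{equation}\label{eq:noisy}
N\,\Rbar(\tilde e_n)\le\EE_x\sum_{(\ty_t)}\min_a\xi_a=\EE_{\theta=1}\min_a\frac{\xi_a}{\xi_1}.
\end{equation}
Here $\EE_x$ is over the instances, and the sum is over the corrupted labels of the nonblank ones.

\subsection{Proof of Theorem \ref{thm:sym}}

\begin{proof}
Take $\epsilon=1$ and $w$ uniform, and write $\bar\alpha=\alpha_{K,r}(T)=1-\Psi_r(w)$. For fixed $(\ty_t)$ the $\xi_a$ are iid copies of a variable $\xi\in(0,1]$ whose distribution does not depend on $(\ty_t)$. It takes at most $n+1$ values, and $\mu=(\EE\xi^{-r})^{-1/r}$ satisfies $K^n\mu=(1-\bar\alpha)^n$. So there is a value $v$, of probability $\pi\ge K^{-n}$, with $\pi v^{-r}\ge\mu^{-r}/(n+1)$.

Let $N=\lceil n^2/\pi\rceil\le2n^2/\pi$. Then $N^{1/r}v\le4n^3\mu$ and $N^{1/r}\le2n^2K^n$. Also $\EE\min_a\xi_a\le v+(1-\pi)^N\le v+\ee^{-n^2}$. By (\ref{eq:noisy}),
$$
N^{1+1/r}\,\Rbar(\tilde e_n)\le4n^3(1-\bar\alpha)^n+2n^2K^{2n}\ee^{-n^2}=o\big((1-\gamma)^n\big).
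$$
Comparing with (\ref{eq:clean}) completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:all}}

\begin{proof}
Write $\bar\alpha=\alpha_{k,r}(T)$, $b=\log N/(15r)$ and $\Lambda=\max(1,\log(2k)/r)$. The hypothesis gives $b\ge5\Lambda$. Choose $w_0$ with support $W$, $|W|\le k$, and $1-\Psi_r(w_0)\ge2\bar\alpha/3$. Let $w$ be the average of $w_0$ and the uniform distribution on $W$. Then $w\ge1/(2k)$ on $W$, and $1-\Psi_r(w)\ge\bar\alpha/3$ by convexity. We use the problem of section \ref{sec:exclusion} with $\epsilon=36b/(\bar\alpha n)$.

\emph{A change of measure for one label.} Fix $\ty$ with $(Tw)(\ty)>0$. For $y\in W$ put
$$
\lambda(y)=\frac{T_y(\ty)}{(Tw)(\ty)},\qquad G(y)=\min(-\log\lambda(y),\Lambda).
$$
Then $\EE_w\lambda=1$ and $\lambda\le\ee^{-G}$. The number $g(\ty)=1-(\EE_w\lambda^{-r})^{-1/r}$ lies in $[0,1]$, and its mean under $Tw$ is $1-\Psi_r(w)$. We claim there is a $\nu\in\PP(W)$, depending on $\ty$, such that $d(\ty)=\EE_\nu G$ satisfies
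\begin{equation}\label{eq:tilt}
g\le d\le\Lambda,\qquad D_{KL}(\nu,w)\le rd,\qquad\mathrm{Var}_\nu G\le3\Lambda d.
\end{equation}
If $\lambda(y)<\ee^{-\Lambda}$ for some $y$, let $\nu$ be the point mass there. Then $d=\Lambda$, the variance is zero, and $D_{KL}(\nu,w)\le\log2k\le r\Lambda$.

Otherwise $G=-\log\lambda$, and we take $\nu\propto w\lambda^{-r}$. Now $0\le D_{KL}(\nu,w)=rd+r\log(1-g)$, which gives the first two parts of (\ref{eq:tilt}). As $\lambda$ and $\lambda^{-r}$ are negatively correlated, $\EE_\nu\ee^{-G}=\EE_\nu\lambda\le1$. The third part follows from the inequality $z^2\le(2+\Lambda)(\ee^{-z}-1+z)$, valid for $z\le\Lambda$.

\emph{Finding an unlikely hypothesis.} Work under $\theta=1$. The corrupted labels of nonblank instances are iid from $Tw$, and are independent of the coordinates $x_{t,a}$ with $a\ge2$. The sum $\sum_tg(\ty_t)$, with blank instances counted as zero, has independent terms in $[0,1]$ and mean at least $12b$. By the Chernoff bound it is at least $6b$, except with probability at most $\ee^{-b}$.

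Condition on the blank positions and on labels for which this holds. By (\ref{eq:tilt}) there is a set $I$ of nonblank positions with $6b\le\sum_{t\in I}d(\ty_t)\le7b$. Fix $a\ge2$ and consider the event $\sum_{t\in I}G_t(x_{t,a})\ge3b$, where the subscript $t$ refers to $\ty_t$. Under $\otimes_{t\in I}\nu_t$ it has probability at least $1-21\Lambda/(9b)\ge\frac12$, by Chebyshev's inequality. If $\pi$ is its true probability, data processing gives
$$
7rb\ge\sum_{t\in I}D_{KL}(\nu_t,w)\ge\tfrac12\log(1/\pi)-\log2,
$$
so $\pi\ge\frac14\ee^{-14rb}$. Independently, the product of $\lambda_t(x_{t,a})$ over the remaining nonblank positions is at most $2$ with probability at least $\frac12$, by Markov's inequality.

Put $\bar\xi=\prod_t(Tw)(\ty_t)$. We have shown that $\xi_a\le2\ee^{-3b}\bar\xi\le\ee^{-2b}\bar\xi$ with conditional probability at least $\frac18\ee^{-14rb}$. These events are conditionally independent over $a\ge2$. Since $N=\ee^{15rb}$ and $b\ge5$, they all fail with probability at most $\exp(-\ee^{b}/16)\le\ee^{-b}$.

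\emph{Comparing the risks.} Without conditioning, $\EE(\bar\xi/\xi_1)\le1$. So $\xi_1\ge\ee^{-b}\bar\xi$ except with probability at most $\ee^{-b}$. Outside the three exceptional events $\min_a\xi_a/\xi_1\le\ee^{-b}$, and this minimum never exceeds one. By (\ref{eq:noisy}), $N\,\Rbar(\tilde e_n)\le4\ee^{-b}$.

As $n\to\infty$ we have $(1-\epsilon)^m\to\ee^{-0.36b}$, so (\ref{eq:clean}) gives $N\,\Rbar(e_m)\ge\ee^{-0.37b}$ for large $n$. The ratio of the two risks is at most $4\ee^{-0.63b}\le\ee^{-b/3}=N^{-1/(45r)}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:binary}}

\begin{proof}
We first reduce to width two, using the decomposition of a binary loss into cost weighted decisions \cite{Schervish}. Replacing the set of loss vectors $\ell(\cdot,a)\in\RR^2$ by a finite $\epsilon$-net changes every minimax risk by at most $2\epsilon$. We may therefore assume this set is finite.

The function $\underline\ell(q)=\min_a\ip{q}{\ell(\cdot,a)}$ is then concave and piecewise linear on a segment. Hence for some vectors $v_j$,
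$$
\underline\ell(q)=\ip{q}{v_0}+\sum_{j=1}^J\min(0,\ip{q}{v_j}).
$$
The loss with predictions $d\in\{0,1\}^J$ and loss vectors $v_0+\sum_jd_jv_j$ has the same $\underline\ell$. By the minimax theorem, each vector of either loss is coordinatewise at least some convex combination of the vectors of the other. So the two losses have the same minimax risk in every experiment. The second has width two, with $\Omega=X\times\{1,\dots,J\}$.

The lower bound is now theorem \ref{thm:main} with $N=2$ and $r=1$.

For the upper bound write $Y=\{-1,1\}$, discard outputs that never occur, and put
$$
\phi=\frac{T_1-T_{-1}}{T_1+T_{-1}},\qquad D=\frac12\sum_{\ty}\frac{(T_1(\ty)-T_{-1}(\ty))^2}{T_1(\ty)+T_{-1}(\ty)}.
$$
Then $\ip{T_y}{\phi}=yD$ and $\ip{T_1}{\phi^2}+\ip{T_{-1}}{\phi^2}=2D$. By (\ref{eq:eta}), $\eta\le2D$. For $g(y)=g_0+g_1y$ define $R^*g=g_0+g_1\phi/D$, so that $RT=I$.

Let $q$ have mean $\mu$, where $|\mu|\le1-2\tau$. The mean of $R^*g$ under $Tq$ equals that of $g$ under $q$. As $\beta\le1$, it suffices for (\ref{eq:beta}) with $U=I$ to compare variances. We have
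$$
\mathrm{Var}_qg=g_1^2(1-\mu^2),\qquad\mathrm{Var}_{Tq}R^*g\le g_1^2(1+|\mu|)/D.
$$
Since $\tau\eta\le(1-|\mu|)D$, we may take $\beta=\tau\eta$. For symmetric noise $\phi^2=D=\eta$, so the second variance is at most $g_1^2/\eta$ and we may take $\beta=4\tau(1-\tau)\eta$. Theorem \ref{thm:upper} completes the proof.
\end{proof}

\end{document}
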